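# Quantum Query Lower Bounds for the Exact Lasso Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple quantum LARS algorithm of Doriguello, Lim, Pun, Rebentrost, and Vaidya computes $T$ kinks of the exact Lasso path of an $n\times d$ design with $\widetilde O(Tn\sqrt d)$ entry queries. It runs a fresh quantum search over the features at every kink. Their lower bound of $\widetilde\Omega(n^{3/4}\sqrt d)$ leaves open whether these searches can share work. We prove matching lower bounds for worst-case real designs, with no restriction on conditioning or bit length.

Let $8\le T\le n\le d$ and $n\ge C\log d$ for a large constant $C$. If $T\le n/\log d$ and $d\ge n^6/T^4$, the quantum query complexity is $\Theta(Tn\sqrt d)$. For $T=n$, it is $\min\{n^2\sqrt d,nd\}$ up to a factor $O(\log d)$. It is $\Theta(nd)$ when $T=n$ and $d\log^2d\le n^2$, so there is then no asymptotic quantum query speedup.

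The lower bounds hold on paths where no variable ever leaves the model. They also hold for approximating the objective within a factor of two at a single penalty, provided the output is at least as sparse as the exact solution.

## 1 Introduction

The Lasso [20] is a standard method for linear regression when the number of features $d$ exceeds the number of observations $n$. Given a design $X\in\mathbb R^{n\times d}$, observations $y\in\mathbb R^n$, and a penalty $\lambda>0$, it returns

$$\hat\beta(\lambda)\in\arg\min_{\beta\in\mathbb R^d}\mathcal L^{(\lambda)}(\beta),\qquad \mathcal L^{(\lambda)}(\beta)\triangleq\tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1 .$$

A good penalty is seldom known in advance, so one often computes the whole regularisation path $\lambda\mapsto\hat\beta(\lambda)$. We ask how many entries of $X$ a quantum computer must query to do so.

### 1.1 Least Angle Regression algorithm

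The path is piecewise linear. Its breakpoints, called *kinks*, occur when a variable joins or leaves the active set. The LARS algorithm [12, 18] visits them in order of decreasing penalty. Its dominant step is finding the next variable to join, which costs $O(nd)$.

Doriguello et al. [10] perform this step by quantum minimum finding. One comparison reads $O(n)$ entries, so $T$ kinks cost $\widetilde O(Tn\sqrt d)$ queries. There is a natural reason to hope for less: finding $T$ marked columns together takes only $O(n\sqrt{Td})$ queries, and all $T$ searches concern the same matrix. For the same reason, hiding $T$ columns that one fixed test recognises cannot prove a lower bound above $n\sqrt{Td}$.

### 1.2 Our work

Let $Q(n,d,T)$ be the quantum query complexity of computing the exact path down to a given penalty. We assume that at most $T$ variables become active on the way and that the active columns are always linearly independent (Definition 6). Throughout, $8\le T\le n\le d$ and $n\ge C\log d$ for a sufficiently large absolute constant $C$.

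**Result 1** (Theorems 8 and 17). *With $T_*=\min\{T,\ n/\log d,\ \sqrt d\}$,*

$$\Omega\big(\min\{T_*n\sqrt d,\ T(T_*d)^{2/3}\}\big)\ \le\ Q(n,d,T)\ \le\ O\big(\min\{Tn\sqrt d,\ nd\}\big).$$

The lower bound is our main contribution. The upper bound only removes a logarithm from [10].

| Regime | Lower bound | Upper bound |
|---|---|---|
| $T\le n/\log d$ and $d\ge n^6/T^4$ | $\Omega(Tn\sqrt d)$ | $O(Tn\sqrt d)$ |
| $T=n$ and $d\log^2d\le n^2$ | $\Omega(nd)$ | $nd$ |
| $T=n$ and $d\log^2d\ge n^2$ | $\Omega(n^2\sqrt d/\log d)$ | $O(n^2\sqrt d)$ |

*Table 1: Consequences of Result 1. The lower bound in [10] is $\widetilde\Omega(n^{3/4}\sqrt d)$.*

The hardness persists for a weaker task on well-structured paths.

**Result 2** (Theorem 17). *The lower bound in Result 1 holds even if the path has fewer than $T$ kinks above a known $\lambda$, with one variable joining at each and none leaving. It holds even if the algorithm need only output a vector $\tilde\beta$ with*

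$$\mathcal L^{(\lambda)}(\tilde\beta)\le2\,\mathcal L^{(\lambda)}(\hat\beta(\lambda))\qquad\text{and}\qquad\|\tilde\beta\|_0\le\|\hat\beta(\lambda)\|_0. \tag{1}$$

Our instances are badly conditioned and have an exponentially small penalty. They do not conflict with the faster bounds that [10] gives for approximate paths on well-behaved designs.

The proof has three steps.

1. **Sequential searches.** We superpose $R=\Theta(T_*)$ atoms from a random dictionary of size $N=\Theta(R^2)$, with geometrically decreasing weights. An atom becomes recognisable only after the heavier ones have been subtracted. We show that recovering all of them takes $\Omega(R\sqrt N)$ atom queries.
2. **Hiding the atoms.** We add a large random mask to each atom and place it among decoy columns. We prove a composition lemma showing that the cost of uncovering an atom multiplies the bound from the first step.
3. **Keeping the path short.** A Lasso solution that uses a masked atom must also cancel its mask. We arrange for this to take one extra kink per atom, by hiding a twin column with the opposite mask. A second mask, of dimension $O(T)$, makes twins hard to detect and is cancelled by known columns.

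Section 2 collects the tools. Section 3 treats the Lasso path and the upper bound, Section 4 proves the lower bound, and Section 5 lists open questions.

### 1.3 Related work

Mairal and Yu [17] showed that a Lasso path can have exponentially many kinks. Our paths have at most $n$. Chen and de Wolf [7] proved an $\Omega(\sqrt d/\epsilon^{1.5})$ quantum lower bound for the constrained Lasso with bounded data and additive error $\epsilon$, and [10] adapted it to the penalised problem. Those bounds use sign matrices and allow dense outputs, so ours improve on them for the exact path problem but do not subsume them.

Apers and Gribling [2] study linear programs with many constraints. In our notation, their lower bound is $\Omega(\sqrt{nd})$ queries to whole columns, which they conjecture to be tight. Their upper bounds allow polylogarithmic dependence on the precision, which is not a small factor on our instances. Bellante, Vanerio, and Zanero [3] give a quantum orthogonal matching pursuit that also runs one search per iteration.

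Several of our techniques have precedents.

- The progress measure in Section 4.1 combines ideas from Zhandry's compressed oracles [23] and Špalek's multiplicative adversary [19]. Related bounds concern hash chains [8] and successive inversion challenges for one function [9].
- Our composition lemma follows the tensor construction of Høyer, Lee, and Špalek [15]. Composition lower bounds can fail over large alphabets [16, Section 5]. Brassard et al. [6] proved one for symbols hidden by unstructured search.
- The masks are a real-valued form of packed secret sharing [13]. Correcting approximate indistinguishability to exact indistinguishability is an idea from [1, 5].
- The linear cutoffs in Section 4.2 are modelled on the adversary matrix of Belovs and Špalek [4]. The dual vectors in Definition 2 are those of Fuchs [14].

## 2 Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The $j$-th column of $X$ is $X_j$, the all-ones vector is $\mathbf 1$, and $\|\beta\|_0$ counts the non-zero entries of $\beta$. Unmarked norms are Hilbert-space or operator norms. Every tuple of indices has distinct entries.

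### 2.2 Concentration bounds

**Fact 1** (consequence of [22, Theorem 5.65]). *Let $A\in\mathbb R^{m\times N}$ have i.i.d. entries that are either standard Gaussian, or centred and supported in $[-1,1]$ with variance at least $1/3$. There is an absolute constant $C_0$ such that, if $m\ge C_0k\log(eN)$, then with probability at least $0.9995$ every set of at most $k$ columns has smallest singular value at least $\sqrt m/2$.*

**Definition 2.** Let $A\in\mathbb R^{m\times N}$ and $J=(j_1,\dots,j_R)$. Let $v_t$ be the minimum-norm solution of $A_{j_1}^\top v=\dots=A_{j_t}^\top v=1$, with $v_0=0$. The pair $(A,J)$ is *regular* if

- every set of at most $3R$ columns has smallest singular value at least $\sqrt m/2$;
- $|A_j^\top v_t|\le1/10$ for all $t\le R$ and $j\notin\{j_1,\dots,j_t\}$.

**Lemma 3.** *There is an absolute constant $C_1$ such that, for $A$ as in Fact 1, fixed $J$, $N\ge3R$, and $m\ge C_1R\log N$, the pair $(A,J)$ is regular with probability at least $0.999$.*

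*Proof.* Fact 1 gives the first condition. Now condition on the columns $j_1,\dots,j_t$. If their smallest singular value is at least $\sqrt m/2$, then $\|v_t\|^2\le4R/m$. Any other column $A_j$ is independent of $v_t$, so the sub-Gaussian tail bound gives
$$\mathbb P[|A_j^\top v_t|>1/10]\le2e^{-m/(800R)}.$$
Take a union bound over $t$ and $j$. ∎

### 2.3 Computational model

The algorithm knows $y$, $\lambda$, and a finite set of reals containing the entries of $X$. It may query single entries of $X$ in superposition and must succeed with probability at least $2/3$. All other computation is free. Complexity is the worst case over $y$, $\lambda$, and the finite set.

We use the standard phase form of a query. Controlled on the algorithm's registers, it multiplies the state by a modulus-one function of a single entry. We call such a function a *phase*.

### 2.4 Quantum subroutines and the adversary bound

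**Fact 4** ([11]). *The position of a maximum among $d$ values can be found with probability at least $1/2$ using $O(\sqrt d)$ quantum evaluations.*

**Fact 5** ([16, Theorem 1.1]). *Let $f$ be a partial function on $\Sigma^N$, with $\Sigma$ finite. Its bounded-error quantum query complexity is $\Theta(\mathrm{Adv}(f))$. Here $\mathrm{Adv}(f)$ is the maximum of $\|\Gamma\|$ over real symmetric matrices indexed by the domain of $f$ such that*

- *$\Gamma[Z,Z']=0$ whenever $f(Z)=f(Z')$;*
- *$\|\Gamma\circ\Delta_j\|\le1$ for all $j$, where $\circ$ is the entrywise product and $\Delta_j[Z,Z']$ indicates that $z_j\ne z'_j$.*

## 3 Lasso path and an upper bound

### 3.1 Lasso solution

We use the following standard facts [21]. A vector $\beta$ is optimal at penalty $\mu$ if and only if it satisfies the KKT conditions: every *correlation* $X_j^\top(y-X\beta)$ lies in $[-\mu,\mu]$, and it equals $\mu\operatorname{sign}(\beta_j)$ when $\beta_j\ne0$. The optimal residual is unique and continuous in $\mu$. The *active set* $\mathcal A(\mu)$ consists of the indices whose correlation is $\pm\mu$. If the active columns are linearly independent, the solution is unique.

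**Definition 6.** An instance $(X,y,\lambda)$ is *$T$-short* if the columns in $\mathcal A(\mu)$ are linearly independent for every $\mu\ge\lambda$ and $|\bigcup_{\mu\ge\lambda}\mathcal A(\mu)|\le T$. We write $Q(n,d,T)$ for the query complexity of computing $\hat\beta$ on $[\lambda,\infty)$ for $T$-short instances.

The instance is *$K$-simple* if there are linearly independent columns $i_1,\dots,i_K$ and kinks $\lambda_1>\dots>\lambda_K>\lambda$ such that, for all $\mu\ge\lambda$,
$$\mathcal A(\mu)=\{i_t:\lambda_t\ge\mu\},\qquad \hat\beta_{i_t}(\mu)>0\ \text{ whenever }\mu<\lambda_t.$$

A $K$-simple instance is $T$-short for every $T\ge K$.

**Lemma 7.** *For fixed $y$ and $\lambda$, being $K$-simple is an open condition on $X$.*

*Proof.* Let $A_t$ consist of the columns $i_1,\dots,i_t$. On the $t$-th segment, the active coefficients are $(A_t^\top A_t)^{-1}(A_t^\top y-\mu\mathbf 1)$. Use the same formulas for a perturbed matrix.

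On segment $t-1$, the difference between $\mu$ and the correlation of $i_t$ is affine in $\mu$. It vanishes at $\lambda_t$ and is positive just above it, so its root moves continuously with $X$. At that root the formulas for segments $t-1$ and $t$ agree. The remaining conditions at $\lambda_1,\dots,\lambda_K,\lambda$ are strict inequalities, so they persist. Linear interpolation gives the conditions between these points, and the correlations are constant above the first kink. ∎

### 3.2 Quantum upper bound

The following variant of the simple quantum LARS algorithm [10] tolerates failed searches, which saves a logarithmic factor.

**Theorem 8.** $Q(n,d,T)=O(\min\{Tn\sqrt d,\ nd\})$.

*Proof.* Reading all of $X$ gives the bound $nd$. For the other bound, maintain a set $S$ of fully read columns, initially empty. Let $r_S(\mu)$ be the optimal residual when only these columns may be used. Define
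$$\tau_j=\sup\{\mu\ge\lambda:|X_j^\top r_S(\mu)|>\mu\},\qquad \sup\varnothing=-\infty.$$
One evaluation of $\tau_j$ takes $O(n)$ queries. In each of $12T$ rounds, use Fact 4 to look for a maximiser, and add the returned column to $S$.

If every $\tau_j$ is $-\infty$, the restricted path is the full path, and it remains so when $S$ grows. Otherwise let $\tau=\max_j\tau_j$. By the KKT conditions and continuity, the restricted solution is optimal on $[\tau,\infty)$, and every maximiser lies in $\mathcal A(\tau)\setminus S$. Hence $T$ successful rounds suffice. By Hoeffding's inequality, fewer than $T$ rounds succeed with probability at most $e^{-25T/6}<1/3$. ∎

## 4 Query lower bounds for the Lasso path

Fix the parameters

$$R=\Big\lfloor\min\Big\{\frac T4,\ \frac n{5C_1\log d},\ \frac{\sqrt d}{120}\Big\}\Big\rfloor,\qquad N=3200R^2,\qquad m=\lfloor n/4\rfloor,$$

$$h=\lfloor T/8\rfloor,\qquad p=2h+1,\qquad D=\Big\lfloor\frac{d-p}{2N}\Big\rfloor,\qquad \rho=n^{-C_2},\qquad\lambda=\rho^{2R},$$

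where $C_2$ is a sufficiently large absolute integer. For large $C$, our standing assumptions imply that $n$ is large, $R\ge1$, $1\le h\le m$, $p\le n/2$, and $p+2R<T$. They also give $D\ge1$ and $D=\Theta(d/R^2)$.

### 4.1 The peeling problem

Set $\delta_t=\rho^t$ for $0\le t<R$, and set $\delta_R=\rho^{2R+1}$. The alphabet of *atoms* is the grid
$$\Sigma=(\rho\delta_R\mathbb Z\cap[-1,1])^m.$$
A *dictionary* is a matrix $Z=(z_1,\dots,z_N)\in\Sigma^N$. In this subsection one query accesses a whole atom.

**Definition 9.** Fix a signal $s\in\mathbb R^m$. A tuple $(j_1,\dots,j_t)$ with $t\le R$ is a *chain* if it is empty or
$$\Big\|s-\sum_{i=1}^t\rho^{i-1}z_{j_i}\Big\|_\infty\le\frac{\delta_t}{1-\rho}.$$
In the problem $\mathsf{Peel}_s$, we are promised a chain $J$ of length $R$ such that $(Z,J)$ is regular, and we must output $J$.

Prefixes of chains are chains, by the triangle inequality. To see that the answer is unique, let $c(J)\in\mathbb R^N$ have entry $\rho^{t-1}$ at $j_t$ and zeros elsewhere. For any chain $J'$ of length $R$, regularity gives $\|c(J)-c(J')\|\le8\delta_R<\rho^{R-1}$. This forces $J'=J$.

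**Theorem 10.** *There is a signal $s$ for which $\mathsf{Peel}_s$ requires more than $R\sqrt N/3200$ quantum queries.*

*Proof.* First fix any $s$ and any algorithm with $q\le R\sqrt N/3200$ queries. Run it on a uniformly random $Z$. Its state is a vector-valued function $\psi(Z)$, with $\|\psi\|^2=\mathbb E_Z\|\psi(Z)\|^2$.

Let $E_j$ average over $z_j$, and put $F_j=I-E_j$ and $F_J=\prod_{j\in J}F_j$. These are commuting orthogonal projections. The state is always a sum of functions of at most $q$ atoms, so it lies in the spectral subspace $\sum_jF_j\le q$.

Let $1_J$ denote multiplication by the indicator that $J$ is a chain. With $\theta=1600/N$, define
$$\Phi(\psi)=\sum_{J:\,|J|\le R}\theta^{|J|}\,\delta_{|J|}^{-m}\,\|1_JF_J\psi\|^2 .$$
Initially $\Phi=1$. Note that $\theta\le1/2$ and $\theta q\le1/2$.

*Step 1: one atom.* Write $J=(J',i,J'')$ and fix every atom except $z_i$. For $J$ to be a chain, $J'$ must be a chain. In addition, each coordinate of $z_i$ must lie in a fixed interval of length $2\delta_{|J|}/((1-\rho)\delta_{|J'|})$. Counting grid points, this has probability at most
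$$\Big(\frac{\delta_{|J|}}{\delta_{|J'|}}\Big)^m\Big(\frac1{1-\rho}+\frac\rho2\Big)^m\le2\Big(\frac{\delta_{|J|}}{\delta_{|J'|}}\Big)^m.$$
The function $E_i\varphi$ does not depend on $z_i$, and $E_i$ commutes with $1_{J'}$. Hence every $\varphi$ satisfies
$$\delta_{|J|}^{-m}\|1_JE_i\varphi\|^2\le2\,\delta_{|J'|}^{-m}\|1_{J'}\varphi\|^2. \tag{2}$$

*Step 2: one query.* Input-independent unitaries preserve $\Phi$. Also, $\Phi$ is additive over the values of the query index. We may therefore consider a component $\psi$ on which the query is a unitary $O_i$ depending only on $z_i$.

Terms with $i\notin J$ do not change. For $J=(J',i,J'')$,
$$1_JF_JO_i\psi=O_i1_JF_J\psi+e_J,\qquad e_J=1_J(O_iE_i-E_iO_i)F_{J'}F_{J''}\psi .$$
The unitary $O_i$ commutes with all the indicators. Applying (2) to both parts of $e_J$ gives
$$\delta_{|J|}^{-m}\|e_J\|^2\le8\,\delta_{|J'|}^{-m}\|F_{J''}1_{J'}F_{J'}\psi\|^2 .$$

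The operator $1_{J'}F_{J'}$ commutes with $F_j$ for $j\notin J'$. Its output on $\psi$ thus lies in the spectral subspace $\sum_{j\notin J'}F_j\le q$. Summing over suffixes of length $k$, we get
$$\sum_{|J''|=k}\|F_{J''}1_{J'}F_{J'}\psi\|^2\le q^k\|1_{J'}F_{J'}\psi\|^2.$$
Consequently,
$$\sum_{J\ni i}\theta^{|J|}\delta_{|J|}^{-m}\|e_J\|^2\le8\theta\sum_{k\ge0}(\theta q)^k\,\Phi(\psi)\le16\theta\,\Phi(\psi).$$
By the triangle inequality, one query multiplies $\sqrt\Phi$ by at most $1+4\sqrt\theta$. The final state therefore has $\Phi\le e^{8q\sqrt\theta}\le e^{R/10}$.

*Step 3: the output.* Let $\psi^J$ be the component of the final state with output $J=(j_1,\dots,j_R)$, and let $J_t$ be the prefix of length $t$. Use the identity $I=F_J+\sum_{t<R}E_{j_{t+1}}F_{J_t}$, then (2), then the Cauchy–Schwarz inequality:
$$\|1_J\psi^J\|^2\le2\delta_R^m\Big(\sum_{t=0}^R\delta_t^{-m/2}\|1_{J_t}F_{J_t}\psi^J\|\Big)^2\le4\delta_R^m\theta^{-R}\,\Phi(\psi^J).$$
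Summing over the orthogonal outputs gives
$$\mathbb P[\text{the output is a chain of length }R]\le4\delta_R^m\theta^{-R}e^{R/10}. \tag{3}$$

*Step 4: planting.* Suppose that every $\mathsf{Peel}_s$ has a $q$-query algorithm. Draw $Z$ and a tuple $J$ of length $R$ uniformly and independently. Round $Zc(J)$ to a nearest point $s\in2\delta_R\mathbb Z^m$, and run the algorithm for $s$. The tuple $J$ is a chain, so by Lemma 3 the output is $J$ with probability at least $0.999\cdot2/3$.

On the other hand, $\|s\|_\infty\le1/(1-\rho)$, so $s$ takes at most $2\delta_R^{-m}$ values. There are at least $N^R/2$ tuples $J$. Summing (3) over the possible signals bounds the same probability by
$$\frac2{N^R}\cdot2\delta_R^{-m}\cdot4\delta_R^m\theta^{-R}e^{R/10}=16\Big(\frac{e^{1/10}}{1600}\Big)^R<\frac1{50}.$$
This is a contradiction. ∎

We fix such a signal $s$ from now on.

### 4.2 Hiding an atom in a block of columns

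We first give a condition under which encoding each atom multiplies the query complexity.

**Definition 11.** For each $z\in\Sigma\cup\{*\}$, let $\Omega_z$ be a probability space carrying a random matrix of a fixed shape, called a *block*. Phases act on $L^2(\Omega_z)$ by multiplication. This encoding is *$\eta$-hiding* if there are contractions $K_z:L^2(\Omega_*)\to L^2(\Omega_z)$, for $z\in\Sigma$, such that
$$K_z1=1\qquad\text{and}\qquad\|\chi K_z-K_z\chi\|\le\eta\quad\text{for every phase }\chi.$$

**Lemma 12.** *Let $f$ be a partial function on $\Sigma^N$. Encode $z_1,\dots,z_N$ independently with an $\eta$-hiding encoding. Suppose that an algorithm makes $q$ entry queries to the blocks and outputs $f(Z)$ with probability at least $0.99$, over the encoding and its own measurements, for every $Z$ in the domain. Then $q\ge\mathrm{Adv}(f)/(4\eta)$.*

*Proof.* For a scalar matrix $\Gamma$ and operators $A_Z,B_Z$ into a common Hilbert space,
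$$\big\|\big(\Gamma[Z,Z']A_Z^\dagger B_{Z'}\big)_{Z,Z'}\big\|\le\|\Gamma\|\max_Z\|A_Z\|\max_Z\|B_Z\|. \tag{4}$$
Indeed, the block operator on the left is $(\bigoplus A_Z)^\dagger(\Gamma\otimes I)(\bigoplus B_Z)$.

Put $\Lambda_{zz}=I$ and $\Lambda_{zz'}=K_zK_{z'}^\dagger$ for $z\ne z'$. Then $\Lambda_{zz'}=Y_z^\dagger Y_{z'}$ for the isometries
$$Y_z\varphi=K_z^\dagger\varphi\ \oplus\ \big(|z\rangle\otimes(I-K_zK_z^\dagger)^{1/2}\varphi\big).$$
Take an optimal $\Gamma$ in Fact 5, and let $\widetilde\Gamma$ have blocks $\Gamma[Z,Z']\bigotimes_j\Lambda_{z_jz'_j}$. By (4), $\|\widetilde\Gamma\|\le\|\Gamma\|$.

Let $\xi$ be a unit eigenvector of $\Gamma$ whose eigenvalue has modulus $\|\Gamma\|$. Let $\psi_Z$ be the algorithm's state, viewed as a function on $\prod_j\Omega_{z_j}$. We track $\langle\Psi,\widetilde\Gamma\Psi\rangle$ for $\Psi=\bigoplus_Z\xi_Z\psi_Z$.

Since $K_z$ is a contraction with $K_z1=1$, we also have $K_z^\dagger1=1$. The initial value therefore has modulus $\|\Gamma\|$. At the end, the part of $\Psi$ with correct output contributes zero, and the rest has norm at most $0.1$. The final modulus is thus at most $0.21\|\Gamma\|$.

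Only queries change the value. Consider a phase $\chi$ in block $j$. It commutes with the blocks of $\widetilde\Gamma$ that have $z_j=z'_j$. In the other blocks, conjugation by $\chi$ replaces $K_z$ with $\widehat K_z=\bar\chi K_z\chi$ in the $j$-th tensor factor. We have $\|\widehat K_z-K_z\|\le\eta$ and
$$\widehat K_z\widehat K_{z'}^\dagger-K_zK_{z'}^\dagger=(\widehat K_z-K_z)\widehat K_{z'}^\dagger+K_z(\widehat K_{z'}-K_{z'})^\dagger.$$
Applying (4) to $\Gamma\circ\Delta_j$ gives $\|\bar\chi\widetilde\Gamma\chi-\widetilde\Gamma\|\le2\eta$. A query is a direct sum of phases, so it changes the value by at most $2\eta$. ∎

We now build the blocks. Fix an orthogonal decomposition
$$\mathbb R^n=\operatorname{col}(H)\oplus V\oplus W\oplus\operatorname{span}(a_0),$$
where $H$ has $m$ orthonormal columns, $\dim W=2h$, and $\dim V=n-m-p\ge n/4$. We require that $W$ projects onto every set of $2h$ coordinates and that $V\oplus W$ projects onto every set of $2m$ coordinates. A Haar-random decomposition has both properties almost surely.

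Let $M$ be a large parameter. A *decoy* is a column $Mg+M^2f$, where $g$ and $f$ are independent standard Gaussians in $V$ and $W$, respectively. Call its law $\nu^0$, and call $g$ its *mask*.

The *ideal block* for $z$ has $D$ left columns and $D$ right columns. One uniformly random left position and one uniformly random right position contain, respectively,
$$\underbrace{Hz+Mg+M^2f}_{\text{carrier}}\qquad\text{and}\qquad\underbrace{-Mg+M^2f'}_{\text{twin}} .$$
Here $f'$ is an independent copy of $f$. Call the law of this pair $\pi_z^0$. All other columns are independent decoys.

Call a set of coordinates of a pair of columns *small* if it has at most $2h$ coordinates in one column and at most $2m$ in the other. On small sets, a carrier and its twin look almost like two independent decoys. The next lemma makes this exact.

**Lemma 13.** *There are probability measures $\nu$ and $(\pi_z)_{z\in\Sigma}$, and a number $\epsilon\to0$ as $M\to\infty$, with the following properties. We have $\nu\ge\nu^0/(1+\epsilon)$ and $\pi_z\ge\pi_z^0/(1+\epsilon)^2$. Moreover, $\pi_z$ and $\nu\otimes\nu$ have the same marginal on every small set.*

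*Proof.* All asymptotics are in $M$, with everything else fixed. On a small set, $\nu^0\otimes\nu^0$ is a centred Gaussian with two diagonal covariance blocks. By our choice of $W$ and $V$, one block has eigenvalues $\Omega(M^4)$ and the other has eigenvalues $\Omega(M^2)$. Under $\pi_z^0$ the diagonal blocks are the same, the off-diagonal block is $O(M^2)$, and the mean is $O(1)$.

After whitening, the two marginals are therefore $\mathcal N(0,I)$ and $\mathcal N(O(1/M),I+O(1/M))$. Their densities differ pointwise by at most $o(1)$ times the density of $\mathcal N(0,2I)$.

Let $\omega$ be the law obtained by multiplying a decoy by $\sqrt2$ and setting a uniformly random subset of its coordinates to zero. Put $\sigma_z=\pi_z^0-\nu^0\otimes\nu^0$. Let $P_i$ push a signed measure forward by setting coordinate $i$ to zero. The density estimate shows that, for each small set $A$,
$$\Big|\prod_{i\notin A}P_i\,\sigma_z\Big|\le o(1)\,\omega\otimes\omega. \tag{5}$$

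The $P_i$ commute, and
$$\sigma_z=\sum_{A\subseteq[2n]}\ \prod_{i\in A}(I-P_i)\prod_{i\notin A}P_i\,\sigma_z .$$
Let $\tau_z$ be the sum of the terms with $A$ small. The term for $A$ has zero marginal on every set that does not contain $A$. Subsets of small sets are small, so $\sigma_z-\tau_z$ has zero marginal on every small set.

Expanding the products and using (5) gives $|\tau_z|\le\epsilon^2\,\omega\otimes\omega$ for some $\epsilon=o(1)$, uniformly over the finite set $\Sigma$. Define
$$\nu=\frac{\nu^0+\epsilon\omega}{1+\epsilon},\qquad\pi_z=\nu\otimes\nu+\frac{\sigma_z-\tau_z}{(1+\epsilon)^2}.$$
The small marginals agree, including the total mass. Finally, $(1+\epsilon)^2\pi_z\ge\pi_z^0+\epsilon^2\,\omega\otimes\omega-\tau_z\ge\pi_z^0$. ∎

The *corrected block* uses $\nu$ and $\pi_z$ in place of $\nu^0$ and $\pi_z^0$. Its probability space $\Omega_z$ includes the positions of the carrier and twin. The space $\Omega_*$ consists of $2D$ independent columns with law $\nu$.

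**Lemma 14.** *The corrected encoding is $\eta$-hiding with*
$$\eta=O\Big(\frac1{n\sqrt D}+\frac1{TD^{2/3}}\Big),$$
*where the implied constant is absolute.*

*Proof.* Let $\mathcal W_\ell\subseteq L^2(\nu)$ be the closed span of the bounded functions of at most $\ell$ coordinates. Call $\mathcal W_\ell\ominus\mathcal W_{\ell-1}$ *level* $\ell$, with $\mathcal W_{-1}=0$. Then $L^2(\Omega_*)$ splits orthogonally according to the levels $\ell_c$ of the $2D$ columns. We identify functions of the levels with the corresponding diagonal operators.

A phase $\chi$ in column $c$ and its conjugate both map $\mathcal W_\ell$ into $\mathcal W_{\ell+1}$. Thus $\chi$ changes $\ell_c$ by at most one, and its raising and lowering parts have norm at most one. For any function $\alpha$ of the levels, it follows that
$$\|(\chi\alpha-\alpha\chi)\varphi\|\le2\|(\partial_c\alpha)\varphi\|, \tag{6}$$
where $\partial_c\alpha$ is the largest absolute change in $\alpha$ when $\ell_c$ changes by one. Put
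$$x_c=\min\{1,\ell_c/h\},\qquad S=\sum_cx_c,\qquad\kappa=D^{2/3}.$$

*Transferring functions.* Fix the carrier and twin positions $(a,b)$. By Lemma 13, reading a function under $\pi_z$ instead of $\nu\otimes\nu$ defines an isometry on $\mathcal W_h\otimes\mathcal W_m$. It also defines an isometry on $\mathcal W_m\otimes\mathcal W_h$. The two agree on $\mathcal W_h\otimes\mathcal W_h$, so they define a linear map on the sum of these spaces. Tensor this map with the identity on the other columns, and call it $U_{ab}$.

Split a vector in its domain as $\varphi=\varphi_0+\varphi_a+\varphi_b$, according to whether neither level, $\ell_a$, or $\ell_b$ exceeds $h$. The image of $\varphi_0$ is orthogonal to the other two images. Hence
$$\|U_{ab}\varphi\|^2\le\|\varphi_0\|^2+2\|\varphi_a\|^2+2\|\varphi_b\|^2\le\langle\varphi,(1+x_a+x_b)\varphi\rangle. \tag{7}$$
In particular, $\|U_{ab}\|^2\le2$.

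*The contraction.* Define
$$\alpha_{ab}=(1-\ell_a/m)_+\,(1-\ell_b/m)_+\,(1-x_ax_b)\,(1-S/\kappa)_+ .$$
Where $\alpha_{ab}\neq0$, both $\ell_a$ and $\ell_b$ are below $m$, and one of them is below $h$. Thus $U_{ab}$ is defined on the range of $\alpha_{ab}$, and $\chi U_{ab}=U_{ab}\chi$ on that range.

Let $K_z\varphi$ equal $U_{ab}\alpha_{ab}\varphi$ when the positions are $(a,b)$. Clearly $K_z1=1$. By (7) and $\kappa\le D$,
$$\|K_z\varphi\|^2=\mathbb E_{a,b}\|U_{ab}\alpha_{ab}\varphi\|^2\le\big\langle\varphi,(1-S/\kappa)_+^2(1+S/D)\varphi\big\rangle\le\|\varphi\|^2 .$$

*The commutator.* The $(a,b)$ component of $\chi K_z-K_z\chi$ is $U_{ab}(\chi\alpha_{ab}-\alpha_{ab}\chi)$. By (6),
$$\|\chi K_z-K_z\chi\|^2\le8\max_{\text{levels}}\mathbb E_{a,b}(\partial_c\alpha_{ab})^2.$$
We have $\partial_c\alpha_{ab}=0$ if $S>\kappa+1$. Otherwise,
$$\partial_c\alpha_{ab}\le\frac1{h\kappa}+1[c=a]\Big(\frac1m+\frac{x_b}h\Big)+1[c=b]\Big(\frac1m+\frac{x_a}h\Big).$$
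Since $c$ lies on only one side of the block,
$$\mathbb E_{a,b}(\partial_c\alpha_{ab})^2\le3\Big(\frac1{h^2\kappa^2}+\frac1{m^2D}+\frac{\kappa+1}{h^2D^2}\Big).$$
Substituting $\kappa=D^{2/3}$, $m=\Theta(n)$, and $h=\Theta(T)$ completes the proof. ∎

### 4.3 Solving the peeling problem with a Lasso solver

Fix $Z$ in the domain of $\mathsf{Peel}_s$, with answer $J$. We first describe the path without masks. For $0\le t\le R$, let $Z_t=(z_{j_1},\dots,z_{j_t})$ and
$$\beta^t(\mu)=(Z_t^\top Z_t)^{-1}(Z_t^\top s-\mu\mathbf 1),\qquad r^t(\mu)=s-Z_t\beta^t(\mu).$$
For $t=0$, this means that $r^0=s$.

**Lemma 15.** *There are $\infty=\mu_0>\mu_1>\dots>\mu_R>\mu_{R+1}=2\lambda$ such that, for $0\le t\le R$ and $\mu\in[\mu_{t+1},\mu_t]$:*

1. *If $t\ge1$, the first $t-1$ entries of $\beta^t(\mu)$ are positive, and the last is a fixed positive multiple of $\mu_t-\mu$.*
2. *We have $|z_j^\top r^t(\mu)|\le\mu/8$ unless $j$ is among the first $\min\{t+1,R\}$ indices of $J$.*
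3. *If $t<R$, the ratio $z_{j_{t+1}}^\top r^t(\mu)/\mu$ increases strictly as $\mu$ decreases, from a value in $[-1/8,1/8]$ at $\mu_t$ to $1$ at $\mu_{t+1}$.*

*Proof.* Here $O^*(\cdot)$ hides a fixed polynomial in $n$ that does not depend on $\rho$. Let $\Pi_t$ project onto $\operatorname{col}(Z_t)^\perp$, and let $v_t$ be as in Definition 2. Then
$$r^t(\mu)=\Pi_ts+\mu v_t.$$
The chain condition gives $s=\sum_{i\le t}\rho^{i-1}z_{j_i}+O^*(\delta_t)$, and so $\Pi_ts=O^*(\delta_t)$.

Put $u_t=\Pi_{t-1}z_{j_t}$ and $b_t=1-z_{j_t}^\top v_{t-1}$. By regularity, $m/4\le\|u_t\|^2\le m$ and $0.9\le b_t\le1.1$. A Schur complement shows that the last entry of $\beta^t(\mu)$ is
$$\frac{u_t^\top s-\mu b_t}{\|u_t\|^2}. \tag{8}$$

Define $\mu_t=u_t^\top s/b_t$. Since $u_t^\top s=\rho^{t-1}\|u_t\|^2+O^*(\rho^t)$, we have $m\rho^{t-1}/5\le\mu_t\le2m\rho^{t-1}$ for large $C_2$. This gives the stated ordering. For $0<\mu\le\mu_t$, the $i$-th entry of $\beta^t(\mu)$ is $\rho^{i-1}+O^*(\rho^{t-1})$, which is positive when $i<t$. Together with (8), this proves the first claim.

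At $\mu_t$ the entry (8) vanishes, so $r^{t-1}(\mu_t)=r^t(\mu_t)$. Moreover,
$$r^t(\mu_t)/\mu_t=v_t+O^*(\rho),\qquad r^R(2\lambda)/(2\lambda)=v_R+O^*(\rho).$$
The vector $r^t(\mu)/\mu$ is affine in $1/\mu$. On the $t$-th interval it therefore moves along a line segment from $v_t+O^*(\rho)$ to $v_{\min\{t+1,R\}}+O^*(\rho)$. The other two claims follow from regularity and the identity $z_{j_{t+1}}^\top r^{t+1}(\mu)=\mu$. ∎

We now assemble the design. Choose an orthonormal basis $a_1,\dots,a_p$ of $W\oplus\operatorname{span}(a_0)$ whose sum is parallel to $a_0$. The *ideal design* $X$ consists of

- independent ideal blocks for $z_1,\dots,z_N$;
- the $p$ known *anchor* columns $M^3a_1,\dots,M^3a_p$;
- zero columns, bringing the total to $d$.

The observations are
$$y=Hs+M^3\sum_{i=1}^p i\,a_i .$$
They do not depend on $Z$.

Let $G$ collect the masks, one for each decoy and one for each carrier–twin pair. We view it as a matrix with $\dim V$ rows. Let $g_t$ be the mask of the carrier in block $j_t$. Say that *the masks are regular* if $G$, with the tuple of columns $g_1,\dots,g_R$, is regular. By Lemma 3, this has probability at least $0.999$.

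**Theorem 16.** *Fix the positions and Gaussian vectors so that the masks are regular. For every sufficiently large $M$, and every $X'$ sufficiently close to the resulting ideal design $X$:*

1. *The instance $(X',y,\lambda)$ is $(p+2R)$-simple.*
2. *Any $\tilde\beta$ satisfying (1) for this instance determines $J$, by a fixed rule that uses no queries.*

*Proof.* Asymptotic notation in this proof refers to $M\to\infty$. By Lemma 7, it suffices to prove the first claim for $X$. We exhibit the path and check the KKT conditions.

*The anchors.* For $\mu\ge M^6$, give anchor $i$ the coefficient $(i-\mu/M^6)_+$, and give all other columns coefficient zero. Anchor $i$ has correlation $\min\{iM^6,\mu\}$. Every other correlation is $O(1)+O(\mu/M)$. Thus the anchors join one at a time, at $pM^6,\dots,M^6$.

For $\mu<M^6$, we will give the block columns coefficients $\gamma_c=O(1)$ that vanish for $\mu\ge\mu_1$. Let $M^2f_c$ be the $W$-component of column $c$. Give anchor $i$ the coefficient
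$$i-\mu/M^6-M^{-1}\sum_c\gamma_c\,a_i^\top f_c ,$$
which is positive for large $M$. The residual in $W\oplus\operatorname{span}(a_0)$ is then $\mu M^{-3}\sum_ia_i$. It gives every anchor correlation $\mu$, and it is orthogonal to every other column. It remains to solve the problem with observations $Hs$ and with the $W$-components of the block columns deleted.

*Segments with $t$ complete pairs.* Refer to the carrier and twin of block $j_t$ as carrier $t$ and twin $t$. Let $G_t=(g_1,\dots,g_t)$ and $w_t=G_t(G_t^\top G_t)^{-1}\mathbf 1$, with $w_0=0$. Give the first $t$ carriers and the first $t$ twins the respective coefficients
$$\beta^t(2\mu)\qquad\text{and}\qquad\beta^t(2\mu)-\mu M^{-2}(G_t^\top G_t)^{-1}\mathbf 1. \tag{9}$$
The residual is $Hr^t(2\mu)-\mu w_t/M$. Each of these carriers has correlation $2\mu-\mu=\mu$, and each of these twins has correlation $\mu$. Any other block column has correlation
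$$z^\top r^t(2\mu)\pm\mu\,g^\top w_t,\qquad |g^\top w_t|\le1/10, \tag{10}$$
where $g$ is its mask and $z=0$ unless it is a carrier.

By Lemma 15(3), for $t<R$ there is a unique $\lambda_{t+1}\in(\mu_{t+1}/2,\mu_t/2)$ with
$$\frac{z_{j_{t+1}}^\top r^t(2\lambda_{t+1})}{2\lambda_{t+1}}=\frac{1+g_{t+1}^\top w_t}2\in[0.45,0.55].$$
This is the penalty at which carrier $t+1$ reaches correlation $\mu$. It does not depend on $M$. Set $\lambda_{R+1}=\lambda$.

For $t\ge1$, the last entry of $(G_t^\top G_t)^{-1}\mathbf 1$ is a positive multiple of $1-g_t^\top w_{t-1}>0$, by the calculation behind (8). By Lemma 15(1), the coefficient of twin $t$ in (9) therefore vanishes at some $\lambda'_t<\mu_t/2$ and is positive below it. Also $\lambda'_t\to\mu_t/2$ as $M\to\infty$. Hence, for large $M$,
$$\lambda_1>\lambda'_1>\lambda_2>\dots>\lambda_R>\lambda'_R>\lambda .$$

Put $\lambda'_0=M^6$ and consider $\mu\in[\lambda_{t+1},\lambda'_t]$. By Lemma 15(1), all coefficients in (9) are positive for large $M$, except that twin $t$ vanishes at the upper endpoint. Carrier $t+1$, if it exists, is strictly inactive except at the lower endpoint. By Lemma 15(2), all remaining correlations in (10) have modulus at most $\mu/4+\mu/10$. Thus (9) is optimal on this interval.

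*Segments with an unmatched carrier.* On $[\lambda'_t,\lambda_t]$, interpolate linearly between the two endpoint solutions just found. At both endpoints the first $t$ carriers and the first $t-1$ twins have correlation equal to the penalty. They are the only block columns with non-zero coefficients. The interpolant therefore satisfies the KKT conditions, with the required strict inequalities in the interior.

Carrier $t$ thus joins at $\lambda_t$ and twin $t$ joins at $\lambda'_t$. The $p+2R$ active columns are linearly independent because $Z_R$ and $G_R$ have full column rank. This proves the first claim.

*Decoding.* Give both carrier $t$ and twin $t$ the coefficient $\rho^{t-1}$. Choose anchor coefficients $i+O(1/M)$ that cancel the residual in $W\oplus\operatorname{span}(a_0)$. The remaining residual is $H(s-Zc(J))$, so the objective is at most
$$2m\delta_R^2+(p^2+5)\lambda<n^2\lambda.$$
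The strict bound persists for $X'$ near $X$. Any $\tilde\beta$ satisfying (1) therefore has $\|\tilde\beta\|_1\le2n^2$ and $\|y-X'\tilde\beta\|\le2n\rho^R$. For $X'$ close enough to $X$, this implies
$$\|y-X\tilde\beta\|\le3n\rho^R. \tag{11}$$

If $\tilde\beta$ omitted anchor $i$, the residual along $a_i$ would be at least $M^3-O(M^2)$, contradicting (11). So $\tilde\beta$ uses every anchor, and at most $2R$ other columns.

Let $\gamma\in\mathbb R^N$ be its vector of carrier coefficients. The component of (11) in $\operatorname{col}(H)$ gives $\|Z(\gamma-c(J))\|\le4n\rho^R$. The vector $\gamma-c(J)$ has at most $3R$ non-zero entries. Regularity therefore gives $\|\gamma-c(J)\|_\infty\le4n\rho^R$.

The component of (11) in $V$ involves at most $2R$ masks, and each decoy's mask occurs in no other column. By regularity of the masks, the decoy coefficients have $\ell_1$-norm $O(1/M)$. This is at most $n\rho^R$ for large $M$.

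Consequently, the sum of $\tilde\beta$ over the left half of block $j$ is within $5n\rho^R<\rho^{R-1}/2$ of $c(J)_j$. Listing the blocks with the $R$ largest sums in decreasing order gives $J$. ∎

### 4.4 Quantum lower bound

**Theorem 17.** *There is an absolute constant $C$ such that the following holds. Let $8\le T\le n\le d$ and $n\ge C\log d$, and put $T_*=\min\{T,n/\log d,\sqrt d\}$. There are $y\in\mathbb R^n$, $\lambda>0$, an integer $K<T$, and a finite alphabet of rationals such that every bounded-error quantum algorithm achieving (1) on all $K$-simple instances over that alphabet makes*
$$\Omega\big(\min\{T_*n\sqrt d,\ T(T_*d)^{2/3}\}\big)$$
*queries. The same lower bound holds for $Q(n,d,T)$ and for computing the first $T$ kinks of the exact path.*

*Proof.* The domain of $\mathsf{Peel}_s$ is finite. We can therefore choose one $M$ such that, for every $Z$ in the domain, the conclusions of Theorem 16 hold in a neighbourhood of the ideal design with probability at least $0.998$. We also take $M$ large enough that $(1+\epsilon)^{-d}\ge0.999$ in Lemma 13.

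Next choose a finite rational grid and round each entry to it. If the grid is sufficiently fine and wide, the rounded ideal design satisfies the conclusions with probability at least $0.997$.

Now replace the ideal blocks by corrected blocks. The new law dominates $(1+\epsilon)^{-d}$ times the old one. The rounded design therefore still satisfies the conclusions with probability at least $0.996$. A phase of a rounded entry is a phase of the original entry, so Lemma 14 applies to it.

Suppose an algorithm achieves (1) with $q$ queries. Run it a constant number of times on this design, decode each output by Theorem 16, and take the majority. For every $Z$ in the domain, this returns $\mathsf{Peel}_s(Z)$ with probability at least $0.99$. Neither $y$, $\lambda$, nor the columns outside the blocks depend on $Z$. Lemma 12, Fact 5, Theorem 10, and Lemma 14 now give
$$q=\Omega\big(R\sqrt N\,\min\{n\sqrt D,\ TD^{2/3}\}\big)=\Omega\big(\min\{Rn\sqrt d,\ T(Rd)^{2/3}\}\big),$$
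where we used $N=\Theta(R^2)$ and $D=\Theta(d/R^2)$. Since $R=\Theta(T_*)$, this is the stated bound.

Finally, these instances are $T$-short, and their exact solutions satisfy (1). They have fewer than $T$ kinks above $\lambda$, so the path through its first $T$ kinks (or all of it, if it has fewer) determines $\hat\beta(\lambda)$. ∎

**Corollary 18.** *Under the assumptions of Theorem 17:*

1. *If $T\le n/\log d$ and $d\ge n^6/T^4$, then $Q(n,d,T)=\Theta(Tn\sqrt d)$.*
2. *We have $Q(n,d,n)=\Omega(\min\{n^2\sqrt d/\log d,\ nd\})$. In particular, $Q(n,d,n)=\Theta(nd)$ if $d\log^2d\le n^2$.*

*Proof.* The ratio of the second term in Theorem 17 to the first is $Td^{1/6}/(nT_*^{1/3})$. In the first case, $\sqrt d\ge n^3/T^2\ge T$, so $T_*=T$ and the ratio is at least one. In the second case, the ratio is at least one because $T_*\le\sqrt d$. Theorem 8 supplies the upper bounds. ∎

## 5 Discussion and future work

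In the first regime of Corollary 18, the worst-case cost of the exact Lasso path is that of one full quantum search per kink. The query count of the simple quantum LARS algorithm is therefore optimal there, up to logarithmic factors. For $n$ kinks, the better of that algorithm and reading the whole matrix is optimal up to logarithmic factors throughout our range of $n$ and $d$.

Three questions remain open.

First, our bounds do not match when $T\ll n$ and $d\ll n^6/T^4$. The loss comes from the term $TD^{2/3}$ in Lemma 14, which corresponds to looking for a carrier and its twin together. Closing the gap may require another way to cancel the masks, or a better algorithm.

Second, our instances span many numerical scales, and we have not bounded their bit length. It would be interesting to determine the complexity for sign matrices, or when the ratio of the first kink to the final penalty is polynomial.

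Third, the sparsity condition in (1) is essential to our decoding. The argument gives no comparable lower bound for dense constant-factor approximations.

## A Summary of symbols

| Symbol | Meaning |
|---|---|
| $n,d$ | Numbers of observations and features |
| $T$ | Bound on the number of variables that become active |
| $Z,N,m$ | Dictionary, number of atoms, and atom dimension |
| $s,J,R$ | Signal, hidden chain, and chain length |
| $\rho,\delta_t$ | Ratio of successive weights, and chain tolerances |
| $D$ | Number of columns in each half of a block |
| $p=2h+1$ | Number of anchors |
| $M$ | Scale of the masks |
| $\eta$ | Hiding parameter of the encoding |
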